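# Regret by Telescoping: Short Proofs for Stopped Experiments and Aggregate-Feedback Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu (2026) bounds Bayes regret from both sides by the cost of stopped experiments, and uses this conversion to find the minimax rate of top-$k$ bandits with aggregate feedback. We give short, self-contained proofs of both theorems. For the conversion, one bounded potential pays for every experiment, so no decomposition into risk scales is needed.

For top-$k$ bandits with $2k$ Gaussian arms, we prove that minimax regret is $\Theta(\min\{kT,k^{3/2}\sqrt T\})$, which removes a factor $\sqrt{\log T}$ from the original statement. The upper bound rests on one exchange inequality and one variance calculation. The lower bound is the classical hypercube argument and involves no stopping.

## 1 Introduction

What does it take to add up local learning guarantees into a regret bound? The usual method sorts time by accuracy level and then controls the probability of losing a level once it has been reached. That second task disappears if each block of queries is paid for, in expectation, by the change in a single potential. We apply this principle to the two central results of Xu (2026): the general conversion (Theorem 2.5 there) and the top-$k$ minimax theorem (Theorem 3.1 there).

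**The conversion.** A stopped experiment tries to shrink the posterior Bayes risk $r(Q)$ by a constant factor. Xu shows that experiments of uniformly bounded cost $K$ give regret $O(1+\sqrt{KT})$, and proves a converse. The original upper bound places the risk in geometric buckets. It bounds the probability of re-entering a bucket by Doob's inequality, dominates the number of successes in each bucket by a geometric variable, and sums over buckets. We replace these steps by an algebraic identity for

$$u(Q)=\frac1{r(Q)+\eta}.$$

The expected regret of an experiment is at most a constant times $K$ times the expected increase of $u$, and $u$ never exceeds $1/\eta$.

**The top-$k$ rate.** Xu quotes the upper bound from Rejwan and Mansour (2020), whose analysis uses Hadamard designs, confidence intervals, accept–reject phases, and a regret count for each arm. We prove it directly. In batches of doubling length, the policy maximizes estimated reward plus a multiple of a log-determinant. Comparing the maximizer with a batch that differs in one action gives an inequality that telescopes. No tail bound, elimination rule, or design theorem is used.

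The original lower bound passes through a stopped chain rule, an identity for the Jeffreys divergence, a stopped-cost estimate, and the conversion. On the same hard family, Pinsker's inequality at the fixed horizon is enough.

**Scope.** Sections 2 and 3 are independent. Beyond elementary probability and linear algebra, the two main proofs use only Pinsker's inequality and the chain rule for relative entropy. The converse half of the conversion and the passage to exponents were already short, and we keep Xu's arguments for them. We do not revisit that paper's Gaussian minimax identity or its dimple example.

### 1.1 Related work

Concave functions of the posterior have served as measures of uncertainty since DeGroot (1962), and telescoping such a function is the basis of information-ratio analysis (Russo and Van Roy, 2016). Section 2 applies this idea to whole experiments, with a potential built from the Bayes risk.

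The closest work to Section 3 concerns linear bandits with a fixed action set. Wang (2026) and Gopalan (2026) have already obtained regret $O(d\sqrt T)$ there, without logarithms. Wang uses phased elimination, rounded Kiefer–Wolfowitz designs, uniform concentration, and a charge for the first failed phase. Gopalan uses doubling stages, a fresh ridge estimate in each stage, and a gap-penalized error that cancels between stages. Our function $\Phi$ and its telescoping are essentially the same, and we claim no priority for them. Gopalan chooses actions by Gaussian sampling, and the analysis needs a Gaussian comparison inequality and estimates for successive rank-one updates. Here one deterministic exchange takes the place of both. As stated, the two theorems assume a parameter of norm at most one, and rescaling the top-$k$ problem to fit them gives $O(k^2\sqrt T)$.

Reward plus log-determinant, optimized over distributions on actions, is the exploration objective of Foster et al. (2020). Refitting an estimate once per epoch and allowing errors proportional to the gap appears in Simchi-Levi and Xu (2022). Exchange arguments for exact designs go back to Fedorov (1972); see also Madan et al. (2019). We optimize the objective over the list of actions actually played, which avoids both rounding and sampling error.

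The top-$k$ lower bound is the method of Assouad (1983), as used for bandits by Audibert et al. (2014) and Lattimore and Szepesvári (2020, Theorem 24.1). We only observe that it applies directly to Xu's family.

## 2 The stopped conversion

### 2.1 Experiments and their cost

We use the setting of Xu (2026). Environments, actions, and observations lie in standard Borel spaces. An environment $\omega\sim Q$ is drawn once. Action $a$ incurs a Borel gap $\Delta_\omega(a)\in[0,1]$ and yields an observation from a Borel kernel $P_\omega(\cdot\mid a)$. Let $\mathcal H_t$ be the history after $t$ rounds, including the policy's randomization, and let $Q_t$ be the posterior. Put

$$R_T=\sum_{t\le T}\Delta_\omega(A_t),\qquad r(Q)=\inf_a\mathbb E_Q\Delta_\omega(a),\qquad \mathfrak R^{\mathrm B}(T)=\sup_Q\inf_\pi\mathbb E_Q^\pi R_T .$$

As in that paper, $r$ is assumed measurable, and $\epsilon$-Bayes actions can be chosen measurably.

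Fix $0<\gamma<\vartheta<1$. Call $(Q,b)$ *active* if $\vartheta b<r(Q)\le b$, and let $\tau_b$ be the first $t\ge1$ with $r(Q_t)\le\gamma b$.

**Definition 2.1 (Stopped cost; Xu, 2026).** An *experiment* at an active state is a policy together with a stopping time $\sigma\ge1$ such that $N=\sigma\wedge\tau_b$ is almost surely finite. Its success event is $\mathsf M=\{\tau_b\le\sigma\}$. Its *ratio* is

$$\frac{b\,\mathbb E_QR_N}{\mathbb P_Q(\mathsf M)},$$

read as $+\infty$ if $\mathbb P_Q(\mathsf M)=0$. The infimum of the ratios is $\mathsf{SC}_b(Q)$.

Among active states with $1/B\le b\le1$, let $\mathsf{SC}^{\mathrm{pt}}(B)$ be the supremum of $\mathsf{SC}_b(Q)$. Let $\mathsf{SC}^{\mathrm{unif}}(B)$ be the infimum, over universally measurable rules assigning an experiment to each of these states, of the worst ratio. Empty suprema are zero.

### 2.2 One potential for all scales

For $\eta>0$, put

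$$u(Q)=\frac1{r(Q)+\eta}\in(0,1/\eta],\qquad \kappa=\frac8{(1-\gamma)^2}.$$

**Lemma 2.2 (The potential pays for an experiment).** *Let $b=r(Q)>\eta$. Every experiment at $(Q,b)$ with ratio at most $K<\infty$ satisfies*

$$\mathbb E_QR_N\le\kappa K\,\{\mathbb E_Qu(Q_N)-u(Q)\}. \tag{1}$$

*Proof.* Write $y=r(Q_N)$. For each action $a$ we have $y\le\mathbb E[\Delta_\omega(a)\mid\mathcal H_N]$. Taking expectations and minimizing over $a$ gives $\mathbb Ey\le b$. Now

$$\frac1{y+\eta}-\frac1{b+\eta}=\frac{b-y}{(b+\eta)^2}+\frac{(b-y)^2}{(b+\eta)^2(y+\eta)} .$$

The first term on the right has nonnegative mean. The second is nonnegative, and on $\mathsf M$, where $y\le\gamma b$, it is at least $(1-\gamma)^2b^2/(2b)^3=1/(\kappa b)$. Thus $\mathbb Eu(Q_N)-u(Q)\ge\mathbb P(\mathsf M)/(\kappa b)$. By hypothesis, $\mathbb ER_N\le K\,\mathbb P(\mathsf M)/b$. □

**Theorem 2.3 (Two-sided conversion; Xu, 2026, Theorem 2.5).** *For $T\ge1$ and $\eta\ge1/T$,*

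$$\mathfrak R^{\mathrm B}(T)\le\min\Big\{T,\ \frac{\kappa\,\mathsf{SC}^{\mathrm{unif}}(T)}\eta+2T\eta\Big\}, \tag{2}$$

*and hence*

$$\mathfrak R^{\mathrm B}(T)\le\min\Big\{T,\ 2+\frac8{1-\gamma}\sqrt{\mathsf{SC}^{\mathrm{unif}}(T)\,T}\Big\}. \tag{3}$$

*If $0<c<\mathsf{SC}^{\mathrm{pt}}(B)$, there is an active state $(Q,b)$ with $1/B\le b\le1$ such that, for all $T\ge1$,*

$$\mathfrak R^{\mathrm B}(T)\ge\inf_\pi\mathbb E_Q^\pi R_T\ge\frac{\gamma cbT}{c+\gamma b^2T}\ge\frac12\min\Big\{\gamma bT,\frac cb\Big\}. \tag{4}$$

*When $c/(\gamma b^2)\ge2$ and $T=\lfloor c/(\gamma b^2)\rfloor$, this gives*

$$\mathfrak R^{\mathrm B}(T)\ge\frac{\sqrt\gamma}4\sqrt{cT}. \tag{5}$$

*Proof.* The bound $T$ is trivial. Suppose $\mathsf{SC}^{\mathrm{unif}}(T)<K<\infty$, and fix a rule whose ratios are at most $K$. If the current posterior $Q$ has $r(Q)>\eta$, run the experiment assigned to the active state $(Q,r(Q))$, with fresh randomization, and repeat. Otherwise commit to an $\eta$-Bayes action forever. The committed rounds cost at most $2T\eta$ in expectation.

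Let $Q^{(j)}$ be the posterior after $j$ experiments, held constant after commitment. Apply Lemma 2.2 conditionally on the earlier experiments. The expected regret of the $j$th experiment, counted as zero if there is none, is at most

$$\kappa K\,\mathbb E\{u(Q^{(j)})-u(Q^{(j-1)})\}.$$

At most $T$ experiments begin within the horizon, and we may charge them in full because gaps are nonnegative. The sum over $j\le T$ telescopes to at most $\kappa K/\eta$. Letting $K\downarrow\mathsf{SC}^{\mathrm{unif}}(T)$ proves (2). For (3), take $\eta=\max\{1/T,\sqrt{\kappa\,\mathsf{SC}^{\mathrm{unif}}(T)/(2T)}\}$.

For the converse, take a state with $\mathsf{SC}_b(Q)>c$ and any policy. With $\sigma=T$, the policy is an experiment, so $\mathbb P(\mathsf M)\le(b/c)\,\mathbb ER_T$. On the event $\{t\le N\}\in\mathcal H_{t-1}$, round $t$ has conditional expected gap at least $r(Q_{t-1})>\gamma b$. Therefore $\mathbb ER_T\ge\gamma b\,\mathbb EN\ge\gamma bT\,\mathbb P(\mathsf M^c)$. Adding the two probabilities gives

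$$1\le\Big(\frac bc+\frac1{\gamma bT}\Big)\mathbb ER_T,$$

which proves (4). At the horizon in (5), we have $c/2\le\gamma b^2T\le c$, so (4) is at least $\gamma bT/2\ge\sqrt{\gamma cT/8}$. □

### 2.3 Consequences for exponents

For problems indexed by $d$, define

$$\alpha^{\mathrm{pt}}=\sup_{\ell\in\mathbb N}\limsup_{d\to\infty}\frac{\log\{1+\mathsf{SC}_d^{\mathrm{pt}}(d^\ell)\}}{\log d},\qquad
\alpha^{\mathrm B}=\sup_{\ell\in\mathbb N}\limsup_{d\to\infty}\sup_{2\le T\le d^\ell}\frac{\log\{1+\mathfrak R_d^{\mathrm B}(T)/\sqrt T\}}{\log d},$$

and define $\alpha^{\mathrm{unif}}$ in the same way as $\alpha^{\mathrm{pt}}$.

**Corollary 2.4 (Exponent bounds; Xu, 2026, Theorem 2.6).** $\alpha^{\mathrm{pt}}/2\le\alpha^{\mathrm B}\le\alpha^{\mathrm{unif}}/2$.

*Proof.* The right inequality follows from (3), since $\mathsf{SC}^{\mathrm{unif}}(B)$ is nondecreasing in $B$. If $0<q<\alpha^{\mathrm{pt}}$, then $\mathsf{SC}_d^{\mathrm{pt}}(d^\ell)>d^q\ge2$ for some $\ell$ and infinitely many $d$. Apply (5) with $c=d^q$. Its horizon lies between $2$ and $d^{q+2\ell}/\gamma$, so $\alpha^{\mathrm B}\ge q/2$. □

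Xu obtains equality when nearly optimal experiments can be selected measurably, since the two stopped costs then coincide. Lemma 2.2 shows that this hypothesis can be dropped. This addition is not used elsewhere in the paper.

It needs one standard fact. Consider a Markov decision process with Borel spaces, a Borel transition kernel, and a bounded Borel cost. Its optimal $s$-stage cost over universally measurable policies is universally measurable and satisfies the Bellman recursion (Bertsekas and Shreve, 1978, Proposition 8.2 and Corollary 8.2.1). The posterior is such a process, because Borel kernels have jointly Borel disintegrations (ibid., Proposition 7.27).

**Proposition 2.5 (The pointwise cost suffices).** *Bounds (2) and (3) hold with $\mathsf{SC}^{\mathrm{pt}}$ in place of $\mathsf{SC}^{\mathrm{unif}}$. Consequently $\alpha^{\mathrm B}=\alpha^{\mathrm{pt}}/2$.*

*Proof.* Let $v_s(Q)$ be the optimal $s$-round Bayes regret, and let $\mathsf{SC}^{\mathrm{pt}}(T)<K<\infty$. We show by induction on $s\le T$ that

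$$v_s(Q)\le T\eta+\kappa K\{1/\eta-u(Q)\}.$$

This is clear if $s=0$ or $r(Q)\le\eta$, since $v_s(Q)\le s\,r(Q)$. Otherwise take one experiment at $(Q,r(Q))$ with ratio at most $K$. Under its policy, the Bellman recursion makes

$$\sum_{i\le t}\int\Delta_\omega(A_i)\,Q_{i-1}(d\omega)+v_{s-t}(Q_t),\qquad 0\le t\le s,$$

a bounded submartingale. Stopping at $N\wedge s$ gives $v_s(Q)\le\mathbb E[R_N+v_{(s-N)_+}(Q_N)]$. Since $N\ge1$, the induction hypothesis and (1) complete the step. Now let $K\downarrow\mathsf{SC}^{\mathrm{pt}}(T)$, and choose $\eta$ and take exponents as before. □

## 3 Top-$k$ bandits with aggregate feedback

There are $n$ arms with independent $N(\mu_i,1)$ rewards, where $\mu\in[0,1]^n$ is unknown. In each round the learner chooses exactly $k$ arms. It earns the sum of their rewards and sees nothing else. Let $\mathfrak R^\star_{n,k}(T)$ be the minimax expected regret against the best $k$-set.

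**Theorem 3.1 (Minimax rate without logarithms).** *For all integers $k,T\ge1$,*

$$\frac14\min\{kT,k^{3/2}\sqrt T\}\le\mathfrak R^\star_{2k,k}(T)\le\min\{kT,\,172\,k^{3/2}\sqrt T\}. \tag{6}$$

This implies Theorem 3.1 of Xu (2026), whose upper bound has $\sqrt{T\log T}$ in place of $\sqrt T$ and is to be read for $T\ge2$.

For the upper bound, divide all rewards by $\sqrt k$. A $k$-set $S$ becomes the unit vector $x=\mathbf 1_S/\sqrt k$, and playing it reveals

$$y=\langle\mu,x\rangle+\xi,\qquad \xi\sim N(0,1),\qquad\|\mu\|^2\le n.$$

Let $\mathcal X$ be the finite set of these vectors, and let $\Delta(x)=\max_{z\in\mathcal X}\langle\mu,z-x\rangle$.

**One batch.** Given an estimate $m\in\mathbb R^n$ and a length $N$, put $\lambda=2\sqrt N$. Choose $x_1,\dots,x_N\in\mathcal X$, with repetition allowed and ties broken in a fixed order, to maximize

$$\sum_{t=1}^N\langle m,x_t\rangle+\lambda\log\det V,\qquad V=I+\sum_{t=1}^Nx_tx_t^\top. \tag{7}$$

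Play these actions and return the ridge estimate $m^+=V^{-1}\sum_tx_ty_t$.

We measure the error of an estimate by

$$\Phi(m)=\max_{x\in\mathcal X}\{2|\langle m-\mu,x\rangle|-\Delta(x)\},$$

which tolerates larger errors on worse actions (compare Gopalan, 2026, equation (12)). Taking $x$ optimal shows that $\Phi\ge0$.

**Lemma 3.2 (The potential pays for a batch).** *For every $m\in\mathbb R^n$ and $N\ge1$,*

$$\sum_{t=1}^N\Delta(x_t)+4N\,\mathbb E\Phi(m^+)\le2N\,\Phi(m)+24\,n\sqrt N. \tag{8}$$

*Proof.* Put $w(x)=x^\top V^{-1}x$ and $Z=(m^+-\mu)^\top V(m^+-\mu)$. The actions are fixed before the noise is drawn, and $m^+-\mu=V^{-1}(\sum_tx_t\xi_t-\mu)$. Hence

$$\sum_tw(x_t)=\operatorname{tr}(I-V^{-1})\le n,\qquad \mathbb EZ=\sum_tw(x_t)+\mu^\top V^{-1}\mu\le2n. \tag{9}$$

Fix $t$ and $x\in\mathcal X$. Replacing $x_t$ by $x$ changes $V$ to $W=V-x_tx_t^\top+xx^\top$. Both matrices dominate $I$ and the actions are unit vectors, so $W\preceq V+I\preceq2V$, and likewise $V\preceq2W$. Use optimality in (7), and then apply $\log z\le z-1$ to the positive eigenvalues of $W^{-1}V$:

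$$\frac{\langle m,x-x_t\rangle}\lambda\le\log\det(W^{-1}V)\le x_t^\top W^{-1}x_t-x^\top W^{-1}x\le2w(x_t)-\frac{w(x)}2. \tag{10}$$

Since $\langle\mu,x-x_t\rangle=\Delta(x_t)-\Delta(x)$, the definition of $\Phi(m)$, used at $x$ and at $x_t$, gives

$$2\langle m,x-x_t\rangle\ge\Delta(x_t)-3\Delta(x)-2\Phi(m).$$

Together with (10), this yields

$$\Delta(x_t)+\lambda w(x)-3\Delta(x)\le2\Phi(m)+4\lambda w(x_t). \tag{11}$$

By Cauchy–Schwarz and the arithmetic–geometric mean inequality,

$$8|\langle m^+-\mu,x\rangle|\le8\sqrt{w(x)Z}\le\lambda w(x)+16Z/\lambda.$$

Insert this in (11), weaken $-3\Delta(x)$ to $-4\Delta(x)$, and maximize over $x$:

$$\Delta(x_t)+4\Phi(m^+)\le2\Phi(m)+4\lambda w(x_t)+16Z/\lambda .$$

Sum over $t$ and take expectations. By (9), the last two terms contribute at most $4\lambda n+32nN/\lambda=24n\sqrt N$. □

*Proof of Theorem 3.1.* **Upper bound.** Every policy has regret at most $kT$. For the other term, start from $m_0=0$ and run batches $j=0,1,\dots$. Batch $j$ has length $2^j$, takes $m_j$ as input, and returns $m_{j+1}$. Let $\rho_j$ be its expected regret. Applying (8) conditionally on the earlier batches gives

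$$\rho_j+2^{j+2}\,\mathbb E\Phi(m_{j+1})\le2^{j+1}\,\mathbb E\Phi(m_j)+24n\,2^{j/2}.$$

The batches with $2^j\le T$ cover the first $T$ rounds. Since $\Phi\ge0$ and $\Phi(0)\le2\sqrt n$, summing over these batches gives

$$\sum_j\rho_j\le4\sqrt n+24(2+\sqrt2)\,n\sqrt T\le86\,n\sqrt T.$$

Multiply by $\sqrt k$ to undo the scaling, and set $n=2k$.

**Lower bound.** We work in the original units and use Xu's paired family. Label the arms $(i,\pm)$ for $i\le k$. For $\theta\in\{-1,1\}^k$, give arm $(i,\pm)$ the mean $\frac12\pm\varepsilon\theta_i$, where

$$\varepsilon=\tfrac12\min\{1,\sqrt{k/T}\}.$$

Fix a policy. If it plays $S_t$, put $a_{t,i}=\mathbf 1\{(i,+)\in S_t\}-\mathbf 1\{(i,-)\in S_t\}$. The observation is Gaussian with mean $k/2+\varepsilon\sum_i\theta_ia_{t,i}$ and variance $k$. The gap is $\varepsilon\sum_i(1-\theta_ia_{t,i})$.

Let $\theta'$ be $\theta$ with coordinate $i$ reversed. Each conditional mean changes by at most $2\varepsilon$. By the chain rule, the relative entropy between the two $T$-round transcript laws is at most $T(2\varepsilon)^2/(2k)\le1/2$. Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, bounds their total variation distance by $1/2$. Since $|a_{t,i}|\le1$,

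$$\mathbb E_\theta[1-\theta_ia_{t,i}]+\mathbb E_{\theta'}[1-\theta_i'a_{t,i}]=2-\theta_i\{\mathbb E_\theta a_{t,i}-\mathbb E_{\theta'}a_{t,i}\}\ge1.$$

Thus each of the $kT$ terms $1-\theta_ia_{t,i}$ has mean at least $1/2$ when $\theta$ is uniform. Some $\theta$ therefore has regret at least $\varepsilon kT/2$, which is the left side of (6). □

**Why no logarithm appears.** Inequality (8) holds for every input $m$, however inaccurate, and is linear in $\Phi(m)$. A bad estimate is charged through its expectation, so there is no failure event to exclude. The inequality also holds when $N<n$, so no initial exploration is needed. This matters for $k\ll T\ll k^2$, where rounding a general optimal design can take more rounds than the horizon contains.

## 4 Discussion

Both upper bounds have the same form: an inequality for one block, followed by a telescoping sum. In Section 2 the block is a stopped experiment and the potential depends on the Bayes risk. In Section 3 the block is a fixed design and the potential depends on the estimation error.

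The top-$k$ rate does not depend on the stopped framework. Assouad's argument bounds the expected gap in every round, so it already charges for the queries that identify the signs. The framework's content lies in its generality: by Proposition 2.5, the pointwise stopped cost determines the Bayes regret exponent for every problem in the setting of Section 2.

The short top-$k$ proof gives up computational efficiency. We do not claim that (7) can be solved in polynomial time, whereas the algorithms of Rejwan and Mansour (2020) and Gopalan (2026) are efficient. The minimax theorem places no restriction on computation.

## References

Patrice Assouad. Deux remarques sur l'estimation. *Comptes Rendus de l'Académie des Sciences, Série I*, 296:1021–1024, 1983.

Jean-Yves Audibert, Sébastien Bubeck, and Gábor Lugosi. Regret in online combinatorial optimization. *Mathematics of Operations Research*, 39(1):31–45, 2014.

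Dimitri P. Bertsekas and Steven E. Shreve. *Stochastic Optimal Control: The Discrete-Time Case*. Academic Press, 1978.

Morris H. DeGroot. Uncertainty, information, and sequential experiments. *The Annals of Mathematical Statistics*, 33(2):404–419, 1962.

Valerii V. Fedorov. *Theory of Optimal Experiments*. Academic Press, 1972.

Dylan J. Foster, Claudio Gentile, Mehryar Mohri, and Julian Zimmert. Adapting to misspecification in contextual bandits. In *Advances in Neural Information Processing Systems*, volume 33, 2020.

Aditya Gopalan. Efficient randomized sampling for linear bandits with optimal minimax regret, 2026. arXiv:2612.40460.

Tor Lattimore and Csaba Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

Vivek Madan, Mohit Singh, Uthaipon Tantipongpipat, and Weijun Xie. Combinatorial algorithms for optimal design. In *Proceedings of the 32nd Conference on Learning Theory*, 2019.

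Idan Rejwan and Yishay Mansour. Top-k combinatorial bandits with full-bandit feedback. In *Proceedings of the 31st International Conference on Algorithmic Learning Theory*, pages 752–776, 2020.

Daniel Russo and Benjamin Van Roy. An information-theoretic analysis of Thompson sampling. *Journal of Machine Learning Research*, 17(68):1–30, 2016.

David Simchi-Levi and Yunzong Xu. Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. *Mathematics of Operations Research*, 47(3):1904–1931, 2022.

Kun Wang. Arm elimination is optimal for linear bandits, 2026. arXiv:2612.23457.

Yunbei Xu. Stopped experiments: Minimax regret, aggregate-feedback bandits, and reinforcement learning. Preprint, 2026.
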